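# The Limits of Exact Bias Correction in the AIC for Penalized Likelihood Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** An AIC for a penalized likelihood method corrects the log-likelihood by an estimate of its bias. We ask how well the tuning parameter is selected when the correction is exact. We work in the Gaussian limit of a generalized linear model with $p$ coefficients, and we consider global minimizers of the penalized objective. For the Bridge with any exponent $0<q<1$, we construct designs of bounded condition number on which, when the true coefficients are zero, the selected estimator has Kullback–Leibler loss of order $p$ with probability as close to one as desired. This is the order of the unpenalized loss, although the best candidate has almost no loss. For the Lasso, and for the SCAD and MCP when they are flat at the nonzero true coefficients, we prove an oracle inequality for every positive-definite information matrix, with leading constant $1+\varepsilon$ and remainder of order $(\log p)^2\log\log p$. A second construction shows that this order is sharp. On that example, the active set size gives a better criterion than the true bias, by a factor of order at least $\log p$.

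## 1. Introduction

The Lasso (Tibshirani 1996), the Bridge (Frank and Friedman 1993), the SCAD (Fan and Li 2001) and the MCP (Zhang 2010) each produce a path of sparse estimators indexed by a tuning parameter $\lambda$. To choose a point on this path, Umezu, Shimizu, Masuda and Ninomiya (2015) followed Akaike (1973) and evaluated the bias of the fitted log-likelihood in generalized linear models. The bias depends on the true parameter, so it must be estimated. The natural way to improve their criterion is to estimate it better, and Umezu and Ninomiya (2016) pursued a consistent estimate. The end point of this approach is the criterion that uses the true bias.

There are reasons to expect that criterion to work. For nested linear models the usual correction is exact, and under a zero signal the cost of selection stays bounded as the number of models grows (Shibata 1976; Tibshirani and Rosset 2019). Kneip (1994) obtained oracle inequalities for ordered linear smoothers. For discontinuous estimators, counting the selected variables misses part of the bias (Breiman 1992; Tibshirani 2015; Mikkelsen and Hansen 2018). In the orthogonal-design simulations of Tian, Hurvich and Simonoff (2019), using the true bias removes the severe overfitting that results.

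Other guarantees concern estimated corrections. Zhang, Li and Tsai (2010) and Flynn, Hurvich and Simonoff (2013) proved loss efficiency under conditions on the model. Bellec and Zhang (2021) treated finitely many Lipschitz estimators tuned by Stein's unbiased risk estimate. We know of no earlier determination of the worst case, over designs, of the exact correction along a penalized path.

We determine that worst case here. The cost of selection has order $p$ for the Bridge under a zero signal, and order $(\log p)^2\log\log p$ for the $\ell_1$-type penalties specified in Section 2. Both lower bounds use a zero signal. They carry over, as the sample size grows, to every consistent estimate of the bias on a finite set of candidates that contains the values we construct. Hence more accurate estimation of the bias cannot remove them.

Section 2 describes the model and its limit. Section 3 treats the Bridge, Section 4 treats the $\ell_1$-type penalties, and Section 5 discusses the scope of the results. The proofs are in the appendix.

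## 2. Setting and limit problem

Let the responses be independent, with log-likelihoods
$$g_i(\beta)=y_i^{\rm T}X_i\beta-a(X_i\beta)+b(y_i),\qquad i=1,\dots,n,$$
where $\beta$ ranges over an open convex subset of $\mathbb R^p$ containing the true value $\beta^*$. We use the conditions of Umezu et al. (2015).

- **(C1)** The $X_i$ lie in a compact set, on which $X\beta$ is always interior to the natural parameter space.
- **(C2)** The $X_i$ have a limiting distribution, and $n^{-1}\sum_iX_i^{\rm T}a''(X_i\beta)X_i$ has a positive-definite limit $J(\beta)$.

Put $J=J(\beta^*)$. By their Lemma 1, $s_n=n^{-1/2}\sum_ig_i'(\beta^*)$ converges in distribution to ${\rm N}(0,J)$. Let $\mathcal J^{(1)}$ and $\mathcal J^{(2)}$ index the zero and nonzero entries of $\beta^*$, and split vectors as $u=(u^{(1)},u^{(2)})$. Our loss ${\rm KL}_n(\beta)$ is twice the Kullback–Leibler divergence from the true distribution of the sample to that at $\beta$.

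The estimator $\hat\beta_\lambda$ is a global minimizer of $-\sum_ig_i(\beta)$ plus one of the following penalties. The last column gives the function $\varphi$ that describes the penalty in the limit.

| Method | Penalty | $\varphi(u)$ |
|---|---|---|
| Bridge, $0<q<1$ | $\lambda n^{q/2}\Vert\beta\Vert_q^q$ | $\Vert u^{(1)}\Vert_q^q$ |
| Lasso | $\lambda n^{1/2}\Vert\beta\Vert_1$ | $\Vert u^{(1)}\Vert_1+{\rm sgn}(\beta^{*(2)})^{\rm T}u^{(2)}$ |
| SCAD, MCP | $n^{1/2}\sum_jp_\lambda(\beta_j)$ | $\Vert u^{(1)}\Vert_1$ |

In the last row, $p_\lambda$ is the usual SCAD or MCP function, which is Lipschitz and satisfies $p_\lambda(\beta)\sim\lambda|\beta|$ at zero. There we assume that $p_\lambda'(\beta_j^*)=0$ for all $j\in\mathcal J^{(2)}$ and all candidate values of $\lambda$. This is automatic when $\beta^*=0$.

For the Bridge we use the scale of Knight and Fu (2000). Umezu et al. (2015) put $n^{1/2}$ in place of $n^{q/2}$. This only relabels the path, and a minimization over all $\lambda>0$ includes our scale.

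Take $H$ with $H^{\rm T}H=J$ and a standard Gaussian vector $z$. Write $|\cdot|$ for the Euclidean norm, and define
$$u_\lambda=\mathop{\rm argmin}_u\{|z-Hu|^2+2\lambda\varphi(u)\},\qquad W_\lambda=Hu_\lambda,$$
$$L_\lambda=|W_\lambda|^2,\qquad A_\lambda=z^{\rm T}W_\lambda,\qquad G_\lambda=2A_\lambda-L_\lambda .$$
Here $L_\lambda$ is the loss and $G_\lambda$ is twice the gain in log-likelihood. The risk is $R(\lambda)={\rm E}L_\lambda$, and the asymptotic bias is $B(\lambda)={\rm E}A_\lambda$. For the $\ell_1$-type penalties, $B(\lambda)$ is the quantity $|\mathcal J^{(2)}|+K$ in Theorem 2 of Umezu et al. (2015). Up to a term free of $\lambda$, the AIC with the exact correction is
$${\rm IC}_\lambda=-G_\lambda+2B(\lambda)=R(\lambda)-(G_\lambda-{\rm E}G_\lambda).\tag{1}$$

Given $\Lambda\subset(0,\infty)$, a *$\kappa$-selector* is a possibly randomized $\hat\lambda\in\Lambda$ that minimizes $-G_\lambda+\kappa B(\lambda)$ over $\Lambda$ to within 1. A *selector* is a 2-selector.

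**Lemma 1.** Assume (C1) and (C2), and let $p$ and a finite set $\Lambda$ be fixed. Suppose that $\hat B_n(\lambda)\to B(\lambda)$ in probability for each $\lambda\in\Lambda$, and let $\hat\lambda_n$ minimize $-2\sum_ig_i(\hat\beta_\lambda)+\kappa\hat B_n(\lambda)$ over $\Lambda$. Then ${\rm KL}_n(\hat\beta_{\hat\lambda_n})$ is tight, and each of its limit laws is the law of $L_{\hat\lambda}$ for some $\kappa$-selector.

When $\beta^*=0$, every positive-definite $J$ occurs in linear, logistic and Poisson regression: let $X_i$ cycle through the rows of $\{p/a''(0)\}^{1/2}J^{1/2}$. For the Lasso and the Bridge in Gaussian linear regression with unit variance and $\beta^*=0$, the limit problem is exact at each $n$, with $J=n^{-1}\sum_iX_i^{\rm T}X_i$ and any $\Lambda$.

Below, $c$ and $C$ are positive constants that may change from line to line. "With high probability" means with probability tending to one as $p\to\infty$.

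## 3. The Bridge penalty

### 3.1 Preparations

In this section $\beta^*=0$, so $\varphi(u)=\|u\|_q^q$. Stationarity along the ray through $u_\lambda$ gives $A_\lambda=L_\lambda+q\lambda\varphi(u_\lambda)$. Comparison with $u=0$ gives $2\lambda\varphi(u_\lambda)\le G_\lambda$. Hence every global minimizer satisfies
$$(1-q)G_\lambda\le L_\lambda\le A_\lambda\le G_\lambda\le|\Pi z|^2,\tag{2}$$
where $\Pi$ projects onto the range of $H$. The last quantity is the loss of the maximum likelihood estimator and has the $\chi^2_p$ distribution. In particular, $0\le B(\lambda)\le p$.

By (1), the exact criterion can fail badly only if $G_\lambda$ is far from its mean. We arrange this with a factor design having a small proportion of strong factors. On it, the Bridge estimate is either small or much larger, and intermediate sizes are excluded. At a critical $\lambda$ both possibilities have positive probability. The bias averages over them, so it is far too small when the large estimate occurs.

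**Lemma 2.** Let $0<q<1$ and $\kappa\ge2$. There are positive constants $c_0,C_0,\lambda_-$, depending only on $q$ and $\kappa$, with the following property. For all large $p$, there are a matrix $J$ with eigenvalues in $[1,C_0]$ and a value $\lambda_*\ge\lambda_-$ such that
$${\rm P}\{G_{\lambda_*}-\kappa B(\lambda_*)\ge c_0p\}\ge c_0.$$

Excluding an intermediate range is the idea of the overlap gap property (Gamarnik and Zadik 2022). Here there is no signal, and we obtain the gap from Gordon's (1988) comparison inequality.

### 3.2 Lower bound

Independent copies of this design, with different sizes and scales, give the criterion several independent chances to fail.

**Theorem 1.** Let $\beta^*=0$, $0<q<1$, $\kappa\ge2$ and $0<\varepsilon<1$. There are $c,C>0$, depending only on $(q,\kappa,\varepsilon)$, such that the following holds for all large $p$. There are a matrix $J$ with condition number at most $C$ and a set $\Lambda_0$ of at most $C$ points, with $\min_{\Lambda_0}R\le\varepsilon$, for which every $\kappa$-selector on every $\Lambda\supset\Lambda_0$ satisfies
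$${\rm P}(L_{\hat\lambda}\ge cp)\ge1-\varepsilon .$$

By (2), no larger order is possible. Since $\kappa$ is arbitrary, multiplying the true bias by a fixed constant does not help.

This failure differs from the known one caused by counting variables. To see this, take $J=I_p$ and $\Lambda=(0,\infty)$. For a large fixed $\lambda$, each active coordinate contributes more than 3 to $G_\lambda$, and a positive proportion of coordinates is active. By (2), the correction by twice the active set size therefore incurs a loss of order $p$.

The exact correction repairs this case. Indeed, $G_\lambda$ is a sum of i.i.d. monotone processes bounded by $z_j^2$, so the Glivenko–Cantelli argument gives $\sup_\lambda|G_\lambda-{\rm E}G_\lambda|={\rm o_p}(p)$. Then (1) and (2) give $L_{\hat\lambda}={\rm o_p}(p)$. Theorem 1 shows that the repair does not extend to all designs of bounded condition number.

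## 4. The $\ell_1$-type penalties

### 4.1 Preparations

We now allow any function
$$\varphi(u)=\|u^{(1)}+h\|_1+w^{\rm T}u^{(2)},\tag{3}$$
with any split of the coordinates and any fixed vectors $h$ and $w$. This covers the last two rows of the table. With $u^{(1)}=u$ and $h=n^{1/2}\beta^*$, it also covers the finite-sample Lasso in Gaussian linear regression with unit variance, a full-rank design and arbitrary $\beta^*$.

Let $p\ge3$ and $\ell=\log(3p)$. In contrast to the Bridge, the gain now concentrates along the whole path.

**Lemma 3.** Assume (3), and let $\rho,x\ge1$. There are absolute constants $c,C$ such that, outside an event of probability at most
$$C\Big(1+\frac{\ell\rho}{x}\Big)\exp\Big(-c\min\Big\{\frac{x^2}{\ell^2\rho},\frac x\ell\Big\}\Big),$$
every $\lambda>0$ with $R(\lambda)\le\rho$ satisfies
$$|G_\lambda-{\rm E}G_\lambda|\le2x\qquad\text{and}\qquad\sqrt{L_\lambda}\le\sqrt\rho+3\sqrt x .$$

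### 4.2 Upper bound

Applying Lemma 3 at a geometric sequence of risk levels gives an oracle inequality.

**Theorem 2.** Assume (3) and $p\ge3$. For every positive-definite $J$, every nonempty $\Lambda\subset(0,\infty)$, every selector and every $\varepsilon>0$,
$${\rm E}L_{\hat\lambda}\le(1+\varepsilon)\inf_{\lambda\in\Lambda}R(\lambda)+C_\varepsilon(\log p)^2\log\log p,$$
where $C_\varepsilon$ depends only on $\varepsilon$.

### 4.3 Lower bound

The remainder has two sources. At risk level $\rho$, the gain may fluctuate by $\ell\sqrt\rho$, which produces $\ell^2$. A power of $\ell$ different fluctuations may occur at the same level, which produces $\log\ell$. Both can happen on one design.

**Theorem 3.** Let $\beta^*=0$, so that $\varphi(u)=\|u\|_1$. There is an absolute constant $c>0$ such that the following holds for all large $p$. There are a positive-definite $J$ with diagonal entries $1+{\rm o}(1)$ and a set $\Lambda_0$ of at most $\log p$ points, with $\min_{\Lambda_0}R\le1$, for which
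$${\rm P}\{L_{\hat\lambda}\ge c(\log p)^2\log\log p\}\to1,$$
uniformly over all $\Lambda\supset\Lambda_0$ and all selectors on $\Lambda$.

The active set size $k_\lambda=\|u_\lambda\|_0$ is unbiased for $B(\lambda)$ (Zou, Hastie and Tibshirani 2007). It is not consistent, because it remains random in the limit. Its fluctuations follow those of $A_\lambda$, however, and this is an advantage.

**Corollary 1.** For $J$ and $\Lambda_0$ in Theorem 3, any minimizer $\tilde\lambda$ of $-G_\lambda+2k_\lambda$ over $\Lambda_0$ satisfies ${\rm E}L_{\tilde\lambda}\le C\log p\log\log p$. Thus replacing $k_\lambda$ by the true bias multiplies the risk by at least $c\log p$.

## 5. Discussion

For the $\ell_1$-type penalties considered here, the bias evaluated by Umezu et al. (2015) gives asymptotically optimal risk on every design once the best risk dominates $(\log p)^2\log\log p$. The remainder in this guarantee cannot be reduced. For the Bridge, no such guarantee with remainder ${\rm o}(p)$ holds over all designs.

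The lower bounds concern the exact correction and its consistent estimates. They do not cover all corrections that remain random in the limit, as Corollary 1 shows. In particular, we have not analysed the plug-in correction $|\hat{\mathcal J}^{(2)}|+\hat K$ of Umezu et al. (2015). Nor does Theorem 1 contradict their bias formula for the Bridge, which holds $\lambda$ fixed on the larger $n^{1/2}$ scale.

The constants in our lower bounds are very small, and the design in Theorem 3 is ill-conditioned. We leave open the order for well-conditioned $\ell_1$-type problems and the behaviour of local minimizers of the Bridge objective.

## Appendix A. Proofs

We use Gaussian concentration for Lipschitz functions, the Gaussian Poincaré inequality and Sudakov's minoration without further comment. We also use the following results.

**Gordon's inequality** (Gordon 1988; in this form, Thrampoulidis, Oymak and Hassibi 2015). Let $V\in\mathbb R^{d\times p}$, $\xi\in\mathbb R^d$ and $\zeta\in\mathbb R^p$ have independent ${\rm N}(0,1)$ entries. For compact $\mathcal U$, continuous $F$, $\theta>0$ and real $r$,
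$${\rm P}\Big(\max_{\mathcal U}\{F(u)-2\theta|Vu|\}>r\Big)\le2{\rm P}\Big(\max_{\mathcal U}\{F(u)+2\theta\zeta^{\rm T}u-2\theta|\xi||u|\}\ge r\Big).$$

**Pisier's inequality** (Pisier 1986). For an integrable, locally Lipschitz function $f$ of a standard Gaussian vector and $r\ge2$,
$$\|f-{\rm E}f\|_{L^r}\le C\sqrt r\,\big\||\nabla f|\big\|_{L^r}.$$

**Yurinskii's coupling** (Pollard 2002, Chapter 10). Let $\xi_i$ be independent centred vectors in $\mathbb R^d$, and put $b=d\sum_i{\rm E}|\xi_i|^3$. There is a centred Gaussian vector $Y$ with the covariance of $\sum_i\xi_i$ such that ${\rm P}(|\sum_i\xi_i-Y|>3)\le Cb(1+|\log b|)$.

### A.1 Proof of Lemma 1

The argument is that of Knight and Fu (2000). Put $Q_n(u)={\rm KL}_n(\beta^*+u/\sqrt n)$. Then
$$2\sum_i\{g_i(\beta^*+u/\sqrt n)-g_i(\beta^*)\}=2s_n^{\rm T}u-Q_n(u).$$
The convex functions $Q_n$ vanish at zero and converge locally uniformly to $u^{\rm T}Ju$. Hence, for each $r$ and all large $n$, $Q_n(u)\ge cr|u|$ on $|u|\ge r$.

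The increment of the penalty converges locally uniformly to $\lambda\varphi(u)$. It is at least $-C(1+|u|)$, by subadditivity for the Bridge and by the Lipschitz property otherwise. Thus $\sqrt n(\hat\beta_\lambda-\beta^*)$ exists with probability tending to one and is tight.

The limiting minimizer is almost surely unique. Indeed, twice any minimizer is a subgradient at $s=H^{\rm T}z$ of the convex function $s\mapsto\max_u\{2s^{\rm T}u-u^{\rm T}Ju-2\lambda\varphi(u)\}$, which is differentiable almost everywhere.

Skorokhod's representation for $s_n$ now gives joint convergence of the scores, the losses and the centred criteria over $\Lambda$. Along a subsequence, they converge jointly with $\hat\lambda_n$. Being a minimizer is a closed condition, so the limit of $\hat\lambda_n$ is a $\kappa$-selector. ∎

### A.2 Proof of Lemma 2

**The scalar problem.** Put $\gamma=(1-q)/(2-q)$ and, for $a>0$,
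$$v_{\lambda,a}(x)=\max_b\{2xb-ab^2-2\lambda|b|^q\}.$$
This is nondecreasing in $|x|$ and at most $x^2/a$. It vanishes exactly when
$$|x|\le\min_{b>0}(ab/2+\lambda b^{q-1})=t_\lambda a^\gamma,$$
where $t_\lambda$ is a constant multiple of $\lambda^{1/(2-q)}$. For $a=1$ the minimum is attained at $b=2\gamma t_\lambda$, so
$$v_{\lambda,1}(x)\ge4\gamma t_\lambda(|x|-t_\lambda)_+.\tag{4}$$
By (2) and the inequality preceding it, applied in dimension one, a maximizer $b$ for $a=1$ satisfies $|b|\le|x|$ and $2\lambda|b|^q\le b^2/(1-q)$.

**Choice of constants.** Let $T=40\kappa/(1-q)$. Choose $0<\theta\le1/2$ so small that $\alpha=(1+\theta^2)^{1/\gamma}-1$ satisfies $\alpha\sqrt T\le\theta/2$. Put $\eta=\theta/8$.

For a large constant $t$, define $\lambda_-$ by $t_{\lambda_-}=t$. With $Z\sim{\rm N}(0,1)$, put $\omega={\rm P}(|Z|>t)$ and $\delta=\omega/t^3$. As $t\to\infty$,
$${\rm E}(|Z|-t)_+\sim\omega/t,\qquad{\rm E}[Z^2;|Z|>t]\sim t^2\omega,\qquad\log\delta\sim-t^2/2.$$
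The threshold of $v_{\lambda_-,1+\alpha}$ is $t(1+\theta^2)$. So, for large $t$,
$${\rm E}\,v_{\lambda_-,1+\alpha}(\sqrt{1+\theta^2}\,Z)\le2{\rm E}[Z^2;|Z|>t\sqrt{1+\theta^2}]\le\eta\delta/2.\tag{5}$$
Next choose $\lambda_+>\lambda_-$ with ${\rm E}\,v_{\lambda_+,1/2}(Z)\le\delta/8$. Finally, let $\sigma$ be large in terms of all these constants.

**The design.** Let $d=\lceil\delta p\rceil$, and let $V$ be a $d\times p$ standard Gaussian matrix. Put
$$U=\sigma V/\sqrt p,\qquad H=\begin{pmatrix}I_p\\U\end{pmatrix},\qquad z=\begin{pmatrix}x\\y\end{pmatrix}.$$
Then $u_\lambda$ maximizes $F_\lambda(u)-|y-Uu|^2$, where
$$F_\lambda(u)=2x^{\rm T}u-|u|^2-2\lambda\|u\|_q^q.$$
In Steps 1–3, statements hold with high probability over $(V,x,y)$, simultaneously for $\lambda\in[\lambda_-,\lambda_+]$.

*Step 1: the estimate is close to the kernel of $V$.* We have $|x|^2\le2p$ and $|y|^2\le2d$. Since $\delta$ is small, the singular values of $V/\sqrt p$ lie in $[1/2,2]$. So some $w$ satisfies $Uw=y$ and $|w|\le3\sqrt p/\sigma$.

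For $u^0\in\ker V$ with $|u^0|\le|x|$, we have
$$F_\lambda(u^0)-F_\lambda(u^0+w)\le4|x||w|+|w|^2+2\lambda_+p^{1-q/2}|w|^q\le\eta d,$$
because $\sigma$ is large. Comparing $u_\lambda$ with $u^0+w$ gives
$$F_\lambda(u_\lambda)-|y-Uu_\lambda|^2\ge F_\lambda(u^0)-\eta d.\tag{6}$$
Take $u^0=0$ and use $F_\lambda\le|x|^2$. This yields
$$F_\lambda(u_\lambda)\ge-\eta d,\qquad|Vu_\lambda|\le4p/\sigma\le\eta d.\tag{7}$$

*Step 2: intermediate sizes are excluded.* Apply Gordon's inequality, conditionally on $x$, to $F_{\lambda_-}$ on $\mathcal U=\{d\le|u|^2\le Td\}$. By (5) and the law of large numbers,
$$F_{\lambda_-}(u)+2\theta\zeta^{\rm T}u\le\alpha|u|^2+\sum_jv_{\lambda_-,1+\alpha}(x_j+\theta\zeta_j)\le\alpha|u|^2+\eta d.$$
Also $|\xi|\ge3\sqrt d/4$, and $\alpha|u|^2\le\theta\sqrt d\,|u|/2$ on $\mathcal U$. The auxiliary maximum is therefore at most $-\theta d+\eta d=-7\eta d$.

Since $F_\lambda\le F_{\lambda_-}$, we get $F_\lambda(u)-2\theta|Vu|\le-6\eta d$ on $\mathcal U$. At $u_\lambda$ this expression is at least $-2\eta d$, by (7). Hence
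$$|u_\lambda|^2\notin[d,Td].\tag{8}$$

The same scalar bound without $\zeta$ gives
$$F_\lambda(u)\le\alpha d+\eta d\le d/2\qquad\text{if }|u|^2\le d.\tag{9}$$
If $|u_\lambda|^2\le d$, then (6) and (9) give $|y-Uu_\lambda|^2\le d$, and so $L_\lambda\le9d$. By (2),
$$|u_\lambda|^2\le d\ \Longrightarrow\ G_\lambda\le9d/(1-q).\tag{10}$$

*Step 3: both sizes occur.* At $\lambda_+$, (7) gives
$$|u_{\lambda_+}|^2/2\le\sum_jv_{\lambda_+,1/2}(x_j)-F_{\lambda_+}(u_{\lambda_+})\le d/4+\eta d<d/2.$$

At $\lambda_-$, let $b$ maximize $F_{\lambda_-}$ without constraint. Its support $\mathcal S$ has size $(\omega+{\rm o_p}(1))p$, and $|b|^2\le2t^2\omega p$. By (4), $F_{\lambda_-}(b)\ge3\gamma t^3d$.

Let $u^0$ be the projection of $b$ onto the vectors in $\ker V$ supported on $\mathcal S$. Given $x$, rotational invariance shows that $|b-u^0|^2/|b|^2$ has the beta distribution with parameters $d/2$ and $(|\mathcal S|-d)/2$. This ratio tends to $t^{-3}$, so $|b-u^0|^2\le3t^2d$.

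For $j\in\mathcal S$, concavity in $u_j^2$ gives the quadratic bound used by Fan and Li (2001):
$$|u_j|^q\le|b_j|^q+\tfrac q2|b_j|^{q-2}(u_j^2-b_j^2).$$
Moreover, $1+\lambda_-q|b_j|^{q-2}\le1/(2\gamma)$. Since $b_j$ is stationary,
$$F_{\lambda_-}(u^0)\ge F_{\lambda_-}(b)-\frac{|b-u^0|^2}{2\gamma}\ge\Big(3\gamma t^3-\frac{3t^2}{2\gamma}\Big)d\ge2d$$
for large $t$. Now (6), (9) and (8) imply $|u_{\lambda_-}|^2>Td$.

*Step 4: the critical value.* By Fubini's theorem, we can fix $V$ for each $p$ so that these conclusions hold with high probability over $z$. The eigenvalues of $J$ then lie in $[1,1+4\sigma^2]$.

Let $\chi$ be continuous and nondecreasing, equal to 0 on $[0,d]$ and to 1 on $[Td,\infty)$. By almost sure uniqueness, ${\rm E}\chi(|u_\lambda|^2)$ is continuous in $\lambda$. By Step 3, it equals $1/(2\kappa)$ at some $\lambda_*\in[\lambda_-,\lambda_+]$.

Work at $\lambda_*$ and let $\mathcal E=\{|u_{\lambda_*}|^2>Td\}$. By (8), ${\rm P}(\mathcal E)=1/(2\kappa)+{\rm o}(1)$. On $\mathcal E$ we have $G\ge Td$. By (2), (8), (10) and ${\rm E}G^2\le3p^2$,
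$$B\le{\rm E}G\le{\rm E}[G;\mathcal E]+\frac{9d}{1-q}+{\rm o}(p).$$
Therefore
$${\rm E}[G-\kappa B;\mathcal E]\ge\frac12{\rm E}[G;\mathcal E]-\frac{9d}{2(1-q)}-{\rm o}(p)\ge\frac{Td}{4\kappa}-\frac{9d}{2(1-q)}-{\rm o}(p)\ge5d.$$
By the Cauchy–Schwarz inequality, the left side is at most $d+\{3p^2\,{\rm P}(G-\kappa B\ge d)\}^{1/2}$. The lemma follows with $c_0=\delta^2$. ∎

### A.3 Proof of Theorem 1

Choose $m$ with $(1-c_0)^m\le\varepsilon$. Using geometrically increasing sizes, write $p=p_1+\dots+p_m$ with
$$\sum_{j<i}p_j\le\frac{c_0p_i}{4\kappa},\qquad p_i\ge c_1p,$$
where $c_1>0$ does not depend on $p$. Let $H_i$ and $\lambda_{*,i}$ be given by Lemma 2 in dimension $p_i$.

In block $i$, put $s=H_i^{\rm T}z$, whose entries have variance at most $C_0$. Comparison with zero, together with $L_\lambda\ge|u_\lambda|^2$, gives $L_\lambda/2\le\sum_jv_{\lambda,1/2}(s_j)$. By (2), the bias of the block is at most
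$$\frac{2p_i}{1-q}{\rm E}\,v_{\lambda,1/2}(\sqrt{C_0}Z).$$
Choose a constant $\tau>1$ such that this is at most $c_0c_1p_i/(4\kappa)$ for $\lambda\ge\tau\lambda_-$.

Let $H$ be block diagonal with blocks $\tau^{-i/q}H_i$. Its condition number is bounded. Block $i$ at $\lambda$ has the same fit as $H_i$ at $\tau^i\lambda$.

At $\lambda_i=\tau^{-i}\lambda_{*,i}$, the earlier blocks contribute at most $c_0p_i/4$ to $\kappa B$, by (2). So do the later blocks, by the choice of $\tau$. All gains are nonnegative, and the events in Lemma 2 are independent across blocks. Hence, with probability at least $1-\varepsilon$, some $i$ satisfies
$$G_{\lambda_i}-\kappa B(\lambda_i)\ge c_0c_1p/2.$$
Since $B\ge0$, we then have $L_{\hat\lambda}\ge(1-q)G_{\hat\lambda}\ge(1-q)(c_0c_1p/2-1)$.

Take $\Lambda_0$ to consist of the $\lambda_i$ and one value so large that $R\le\varepsilon$. ∎

### A.4 Proof of Lemma 3

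**A fixed tuning parameter.** Fix $\lambda$ with $R(\lambda)\le\rho$ and drop the subscript. The map $z\mapsto W$ is the proximal map of a convex function, so it is monotone and 1-Lipschitz.

Let $\mathcal A$ consist of the coordinates of $u^{(2)}$ and those coordinates of $u^{(1)}$ with $u_j+h_j\ne0$. Put $k=|\mathcal A|$, and let $\Pi_{\mathcal A}$ project onto the span of the corresponding columns of $H$. On each set where the signs of $u^{(1)}+h$ are fixed, the optimality conditions give $W=\Pi_{\mathcal A}z+{\rm const}$. Thus the Jacobian of $W$ is $\Pi_{\mathcal A}$ almost everywhere.

For $\theta>-1$, the map $z\mapsto z+\theta W$ is injective. Changing variables in the Gaussian integral gives
$${\rm E}\big[(1+\theta)^k\exp(-\theta A-\theta^2L/2)\big]\le1.\tag{11}$$
This is akin to the Steiner formulas of McCoy and Tropp (2014). Taking $\theta=1$, we see that $\xi=(k\log2-A-L/2)_+$ satisfies ${\rm E}e^\xi\le2$.

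We next bound the projected noise by a union over supports, as Bellec and Zhang (2021) do for the variance of the Lasso model size. For $\mathcal S\subset\{1,\dots,p\}$, let $\bar\Pi_{\mathcal S}$ project onto the span of $H(h,0)$ and the columns in $\mathcal S$. Define $\zeta\ge0$ by
$$e^\zeta=\sum_{\mathcal S}(\sqrt2\,p)^{-|\mathcal S|}\exp(|\bar\Pi_{\mathcal S}z|^2/4).$$
Then ${\rm E}e^\zeta\le\sqrt2(1+1/p)^p\le4$.

Put $D=|W|$ and $Y=|\bar\Pi_{\mathcal A}z|$. Since $W$ lies in the range of $\bar\Pi_{\mathcal A}$, we have $|A|\le DY$. Hence
$$Y^2\le4\ell k+4\zeta,\qquad k\log2\le DY+D^2/2+\xi.$$
Solving these inequalities gives
$$Y\le C\ell\big(D+\sqrt{\xi+\zeta}\big),\qquad k\le C\ell(L+\xi+\zeta).\tag{12}$$
In particular, $|{\rm E}G|\le C\ell\rho$.

Now $\nabla G=2(I-\Pi_{\mathcal A})W+2\Pi_{\mathcal A}z$, so $|\nabla G|\le2D+2Y$. Since $D$ is 1-Lipschitz, $\|D\|_{L^r}\le\sqrt\rho+C\sqrt r$. Pisier's inequality and (12) give
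$$\|G-{\rm E}G\|_{L^r}\le C\ell(\sqrt{r\rho}+r).$$
By Markov's inequality and the concentration of $D$,
$$|G-{\rm E}G|\le x,\qquad D\le\sqrt\rho+\sqrt x\tag{13}$$
hold outside an event of probability at most $C\exp(-c\min\{x^2/(\ell^2\rho),x/\ell\})$.

**The whole path.** For $\lambda<\lambda'$, strong convexity in the fitted vector gives
$$G_\lambda-G_{\lambda'}\ge2\lambda\{\varphi(u_\lambda)-\varphi(u_{\lambda'})\}+|W_\lambda-W_{\lambda'}|^2.$$
Adding the inequality with $\lambda$ and $\lambda'$ exchanged shows that $\varphi(u_\lambda)\ge\varphi(u_{\lambda'})$. Therefore
$$G_\lambda-G_{\lambda'}\ge|W_\lambda-W_{\lambda'}|^2.\tag{14}$$

By continuity of the path, it suffices to treat an arbitrary finite subset of $\{\lambda:R(\lambda)\le\rho\}$. Divide it into at most $C(1+\ell\rho/x)$ classes, on each of which ${\rm E}G_\lambda$ varies by at most $x$. Impose (13) at the smallest and largest members of each class.

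By monotonicity, $|G_\lambda-{\rm E}G_\lambda|\le2x$ throughout the class, and $G_\lambda$ varies there by at most $3x$. By (14), $|W_\lambda|\le\sqrt\rho+\sqrt x+\sqrt{3x}$. A union bound completes the proof. ∎

### A.5 Proof of Theorem 2

Let $R_0=\inf_\Lambda R$ and $0<\eta\le1/8$. Put
$$\rho_0=\frac{R_0+2}{1-\eta}+C_\eta\ell^2\log\ell,\qquad\rho_j=(1+\eta)^j\rho_0.$$
Let $\mathcal E_j$ be the good event in Lemma 3 for $\rho=\rho_j$ and $x=\eta^2\rho_j$. Then
$${\rm P}(\mathcal E_j^{\rm c})\le C\eta^{-2}\ell\exp(-c\eta^4\rho_j/\ell^2).$$
So $\sum_j\rho_{j+1}{\rm P}(\mathcal E_j^{\rm c})\le1$ if $C_\eta$ is large enough.

Suppose that $j\ge1$, that $\mathcal E_j$ holds, and that $R(\hat\lambda)\le\rho_j$. Compare $\hat\lambda$ with a candidate of risk at most $R_0+1$. By (1),
$$R(\hat\lambda)\le R_0+2+4\eta^2\rho_j\le\rho_{j-1}.$$
Consequently, if $\mathcal E_j$ holds for all $j\ge i$, then $R(\hat\lambda)\le\rho_i$ and $L_{\hat\lambda}\le(1+3\eta)^2\rho_i$. Almost surely only finitely many of the events fail, so
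$$L_{\hat\lambda}\le(1+3\eta)^2\Big(\rho_0+\sum_j\rho_{j+1}1_{\mathcal E_j^{\rm c}}\Big).$$
Take expectations and choose $\eta$ small in terms of $\varepsilon$. ∎

### A.6 Proof of Theorem 3

We build the design from two norms. One supplies many distinct fluctuations at the same risk level. The other amplifies their effect on the criterion by a factor of order $\ell$.

*Step 1: designs as norms.* For a norm $\psi$, let $r$ be the Euclidean projection of $z$ onto $\{\psi\le\lambda\}$. With $\psi^*$ the dual norm, put
$$L(\lambda)=|z-r|^2,\qquad S(\lambda)=\psi^*(z-r).$$
Then $\lambda S(\lambda)=r^{\rm T}(z-r)$ and $L(\lambda)=\max_w\{2z^{\rm T}w-|w|^2-2\lambda\psi^*(w)\}$. So $L$ is convex, $L'=-2S$, and $S$ is nonincreasing.

If $\psi(r)=\|H^{\rm T}r\|_\infty$, Lasso duality gives $W_\lambda=z-r$, even when $H^{\rm T}H$ is singular. Thus $G_\lambda=L(\lambda)+2\lambda S(\lambda)$, and
$${\rm IC}_\lambda\le2R(\lambda)-2\lambda\{S(\lambda)-{\rm E}S(\lambda)\}.\tag{15}$$

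We need three rules.

(a) For the maximum of norms on separate blocks of coordinates, both $L$ and $S$ add over the blocks.

(b) For $\psi(r_1,r_2)=\psi_1(r_1)+\psi_2(r_2)$ and $\mu,\nu>0$, we have $L(\mu+\nu)\le L_1(\mu)+L_2(\nu)$, and $S(\mu+\nu)$ lies between $S_1(\mu)$ and $S_2(\nu)$.

Indeed, $L(\mu+\nu)$ is the minimum of $L_1(\mu')+L_2(\nu')$ over nonnegative splits of $\mu+\nu$. By symmetry, assume that an optimal split has $\mu'\ge\mu$. Since $\mu'>0$, optimality gives $S_1(\mu')\ge S_2(\nu')$. The dual norm of a sum is a maximum, so
$$S_2(\nu)\le S_2(\nu')\le S(\mu+\nu)=S_1(\mu')\le S_1(\mu).$$

(c) Replacing $\psi$ by $\bar\psi$ with $\bar\psi\le\psi\le(1+\eta)\bar\psi$ does not increase $L$, and it changes $\lambda S$ by at most $3\sqrt\eta\,|z|^2$.

Indeed, the balls are nested and $\bar r/(1+\eta)$ lies in the smaller one. So $|r-\bar r|^2\le L-\bar L\le2\eta|z|^2$. The change in $\lambda S$ is $|(r-\bar r)^{\rm T}(z-r-\bar r)|$.

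*Step 2: a block with a sharp step.* Let $M$ be a large multiple of 4, and let $\mathcal I=\{M,M+1,\dots,5M/4\}$. For $i\in\mathcal I$, consider on $\mathbb R^{9M}\times\mathbb R^{i^2}$ the norm
$$\max\big\{\sqrt M|r'|,\ (\sqrt M|r'|+|r''|)/2\big\}.$$
For $\nu\in[M-1,5M/4]$, put $f=|z'|/\sqrt M-\nu/M$ and $e=|z''|-\nu$, and define
$$\tilde S_i(\nu)=f+e_+-\frac{M-1}{M+1}(e-f)_+.\tag{16}$$

Call the block *regular* if $\big||z'|-3\sqrt M\big|\le\sqrt M/2$ and $\big||z''|-i\big|\le M/4$. This fails with probability at most $Ce^{-cM}$. On a regular block, $1\le f\le3$ and $e\le M/2+1$.

By rotational symmetry, the projection reduces to a planar problem with constraint normals $(\sqrt M,0)$ and $(\sqrt M/2,1/2)$. On a regular block, the optimality conditions hold with the following two multipliers:
$$(f,0)\ \text{ if }e\le0,\qquad(f-e,\,2e)\ \text{ if }0\le e\le f,\qquad\Big(0,\frac{2(Mf+e)}{M+1}\Big)\ \text{ if }e\ge f.$$
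In the last case, $\sqrt M|r'|=\nu-M(e-f)/(M+1)$ lies in $[0,\nu]$, as required. The sum of the multipliers is $S(\nu)$.

Hence a regular block has $S(\nu)=\tilde S_i(\nu)\in[1,8]$ and $L(\nu)\le64M$. In general $L$ and $\nu S$ are at most $|z|^2$, and $|\tilde S_i|\le C(|z|+M)$. Therefore
$$\|S(\nu)-\tilde S_i(\nu)\|_{L^2}\le Ce^{-cM},\qquad{\rm E}L(\nu)\le CM.\tag{17}$$

Take the blocks independent and put $T(\nu)=\sum_{i\in\mathcal I}\tilde S_i(\nu)$. By (16), both $|\partial_\nu\tilde S_i|$ and $|\nabla_z\tilde S_i|^2$ are at most $C(M^{-1}+1_{\{|e|\le|f|\}})$. In block $i$, the variable $|z''|-i$ has uniformly Gaussian tails. So the probabilities of $\{|e|\le|f|\}$ have a bounded sum over $i$. With the Poincaré inequality, we obtain
$${\rm E}T(\nu)\asymp M,\qquad|\partial_\nu{\rm E}T(\nu)|\le C,\qquad{\rm Var}\,T(\nu)\le C,\qquad\|T(\nu)\|_{L^3}\le CM.\tag{18}$$

Now let $\nu<\nu'$ belong to $\mathcal I$, and consider block $i=\nu$. If it is regular and $e=|z''|-\nu\le1$, then
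$$\tilde S_i(\nu)-\tilde S_i(\nu')=(\nu'-\nu)/M+e_+.$$
Since $e$ tends in law to ${\rm N}(0,1/2)$, the events $\{e\le0\}$ and $\{1/2\le e\le1\}$ have probabilities bounded away from zero. By independence of the blocks,
$${\rm Var}\{T(\nu)-T(\nu')\}\ge c.\tag{19}$$

*Step 3: many distinct fluctuations.* Let $m=\lceil\theta M^{14}\log M\rceil$, where $\theta\in(0,1)$ is fixed in Step 4. The constants in Steps 3 and 4 do not depend on $\theta$ once $M$ is large.

Take $m$ independent copies of the whole collection of blocks, and take the maximum of all their norms. Replace each Euclidean norm by a maximum of linear forms over a symmetric net of the unit sphere, accurate to a factor $1+M^{-100}$. Each net needs at most $\exp(CM^2\log M)$ points. The resulting norm $\psi_2$ is the maximum of a symmetric family of at most $\exp(M^3)$ linear forms, each of length at most $\sqrt M$. Its dimension is at most $M^{18}$.

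By (a), (c) and (17), $S_2(\nu)$ is within distance 1 in $L^2$ of the sum of the $m$ copies of $T(\nu)$. Put $s(\nu)=m\,{\rm E}T(\nu)$. For $\nu\in[M-1,5M/4]$,
$$s(\nu)\asymp mM,\quad|s'(\nu)|\le C_1m,\quad\|S_2(\nu)-s(\nu)\|_{L^2}\le C\sqrt m,\quad{\rm E}L_2(\nu)\le CmM^2.\tag{20}$$

Apply Yurinskii's coupling to the copies of $m^{-1/2}\{T(\nu)-{\rm E}T(\nu)\}_{\nu\in\mathcal I}$. By (18), its parameter is at most $CM^{11/2}/\sqrt m$, which tends to zero. By (19) and Sudakov's minoration, the maximum of the Gaussian vector has mean at least $c\sqrt{\log M}$. By (18), this maximum has bounded variance. Hence, with high probability,
$$S_2(\nu)\ge s(\nu)+\Delta\ \text{ for some }\nu\in\mathcal I,\qquad\text{where }\Delta=c\sqrt{m\log M}.\tag{21}$$

*Step 4: amplification.* Put $t=M^4$, $N=\lceil e^{t^2}\rceil$ and $\sigma=Mt$. On a further block $\mathbb R^N$, let $\psi_1=\sigma\|\cdot\|_\infty$. Then
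$$S_1(\mu)=\sigma^{-1}\sum_{j\le N}(|z_j|-\mu/\sigma)_+,\qquad L_1(\mu)=\sum_{j\le N}(|z_j|-\mu/\sigma)_+^2.$$
Write $s_1={\rm E}S_1$. For $\mu/\sigma\in[t,2t]$, Gaussian tail asymptotics give
$$-s_1'\asymp s_1/M,\qquad{\rm E}L_1\asymp Ms_1,\qquad{\rm Var}\,S_1\le{\rm E}L_1/\sigma^2.$$

For $\nu\in\mathcal I$, define $\mu_\nu$ by $s_1(\mu_\nu)=s(\nu)+\Delta$. The right side is of order $mM$, which is polynomial in $t$. So $\mu_\nu/\sigma\sim\sqrt2\,t$ and $\mu_\nu\asymp Mt^2$. On $[\mu_\nu,\mu_\nu+1]$, it follows that
$$-s_1'\ge cm,\qquad{\rm E}L_1\le CmM^2,\qquad{\rm Var}\,S_1\le Cm/t^2.\tag{22}$$

Use the norm $\psi_1+\psi_2$ and the candidates $\lambda_\nu=\mu_\nu+\nu$. By (b), $R(\lambda_\nu)\le CmM^2$.

To bound the mean of $S(\lambda_\nu)$, split $\lambda_\nu$ as $(\mu_\nu+a)+(\nu-a)$, where $a=\Delta/(2C_1m)\le1$. By (20) and (22), both $s_1(\mu_\nu+a)$ and $s(\nu-a)$ are at most $s(\nu)+(1-c_2)\Delta$, for some $c_2>0$. Rule (b) gives
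$${\rm E}S(\lambda_\nu)\le s(\nu)+(1-c_2)\Delta+C\sqrt m.$$

By Chebyshev's inequality, $S_1(\mu_\nu)\ge s(\nu)+\Delta-\sqrt m$ for all $\nu\in\mathcal I$, outside an event of probability at most $CM/t^2$. For the $\nu$ in (21), rule (b) with the split $\mu_\nu+\nu$ then gives
$$S(\lambda_\nu)-{\rm E}S(\lambda_\nu)\ge c_2\Delta/2.$$
By (15), with high probability,
$$\min_{\nu\in\mathcal I}{\rm IC}_{\lambda_\nu}\le CmM^2-cMt^2\sqrt{m\log M}\le(C\theta-c\sqrt\theta)\,t^4\log M.\tag{23}$$
Fix $\theta$ so small that the last coefficient is negative.

*Step 5: a nonsingular design.* We have $\psi_1+\psi_2=\|H^{\rm T}\cdot\|_\infty$, where the columns of $H$ are the vectors $(\sigma e_j,w)$. Here $e_j$ runs over the coordinate vectors of $\mathbb R^N$, and $w$ runs over the forms of $\psi_2$. There are at most $e^{2t^2}$ columns, each of length $\sigma(1+{\rm o}(1))$.

Given $p$, take the largest admissible $M$ with $e^{2t^2}\le p$, and repeat columns until there are $p$ of them. Then $t^2\asymp\ell$ and $\log M\asymp\log\ell$.

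Append the rows $\eta I_p$ to make $J$ positive definite. At fixed $p$ and $\lambda$, the minimizers stay bounded as $\eta\to0$, since $2\lambda\|u_\lambda\|_1\le|z|^2$. The objective converges locally uniformly, and the limiting fitted vector is unique. So the fitted vectors converge, and by dominated convergence so does $B(\lambda)$. Thus (23) persists, with a smaller constant, for a sufficiently small $\eta=\eta(p)$.

Divide $H$ and the candidates by $\sigma$, so that the diagonal of $J$ is $1+{\rm o}(1)$. Let $\Lambda_0$ consist of these candidates and one value with $R\le1$. It has at most $M/4+2\le\log p$ points.

*Step 6: the selected loss.* By (23), there is $c_3>0$ such that, with high probability, every selector satisfies ${\rm IC}_{\hat\lambda}\le-3x$, where $x=c_3\ell^2\log\ell$.

Apply Lemma 3 with this $x$ and $\rho=c_4\ell^2\log\ell$. If $c_4$ is small enough, the exceptional probability tends to zero. On the good event, (1) gives ${\rm IC}_\lambda\ge-2x$ whenever $R(\lambda)\le\rho$. Hence $R(\hat\lambda)>\rho$.

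The loss $L_\lambda$ is the squared distance from $z$ to $\{r:\|H^{\rm T}r\|_\infty\le\lambda\}$, so it is nonincreasing in $\lambda$. The risk decreases continuously from $p$ to 0. Choose $\lambda'$ with $R(\lambda')=\rho$. Then $\hat\lambda<\lambda'$, and so $L_{\hat\lambda}\ge L_{\lambda'}$. Since $\sqrt{L_{\lambda'}}$ is 1-Lipschitz, $L_{\lambda'}\ge\rho/2$ with high probability. None of these events depends on $\Lambda$ or on the selector. ∎

### A.7 Proof of Corollary 1

Apply (11) at $-\theta$, where $0<\theta\le1/2$. Since $\log(1-\theta)\ge-\theta-\theta^2$, the variable
$$\xi'=\{\theta(A-k)-\theta^2(k+L/2)\}_+$$
satisfies ${\rm E}e^{\xi'}\le2$. Take $\theta=c/\ell$ with $c$ small. Then (12) gives $A-k\le L/4+C\ell(\xi+\xi'+\zeta)$. So, for each $\lambda\in\Lambda_0$,
$$-G_\lambda+2k_\lambda=L_\lambda-2(A_\lambda-k_\lambda)\ge L_\lambda/2-C\ell\max_{\Lambda_0}(\xi+\xi'+\zeta).$$
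The maximum has mean at most $C\log(2|\Lambda_0|)\le C\log\ell$. At the candidate with $R\le1$, the left side has mean at most $2{\rm E}k\le C\ell$, by (12) and $G\ge0$. Comparing $\tilde\lambda$ with that candidate gives ${\rm E}L_{\tilde\lambda}\le C\ell\log\ell$. The last assertion follows from Theorem 3. ∎
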